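# Drift estimation at a fixed sampling interval without ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift of a stochastic differential equation (SDE) from $N$ transitions of duration $\Delta$. The diffusion term is unknown and may have any rank at any point. For coefficients with $s$ derivatives, we show that the minimax error in the uniform norm has order
$$\Big(\frac{\log N}{N\Delta}\Big)^{\frac{s}{2s+d}}+\Big(\frac{\Delta\log N}{N}\Big)^{\frac{s}{2s+4+d}}+\Delta^s .$$
Finite difference formulas stall at $\Delta^{s/2}$. The error that persists as $N\to\infty$ disappears if the semigroup is norm continuous, for instance under Hörmander's condition. In that case the drift and the diffusion matrix are recovered almost surely at every sufficiently small fixed $\Delta$. For drifts in a Gaussian kernel space and smooth diffusion terms, $O(\delta^{-2-\varepsilon}\log(2/\eta))$ samples give accuracy $\delta$ with probability $1-\eta$.

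## 1. Introduction

In many physical systems, noise acts only in some directions, or vanishes in parts of the state space. We model such a system by
$$dX_t=V(X_t)\,dt+G(X_t)\,dW_t \tag{1}$$
on $\mathcal X=\mathbb R^d$ or $\mathcal X=\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. The Brownian motion $W$ has dimension $\ell\ge d$, and columns of $G$ may vanish. Both the drift $V$ and the matrix $A=GG^T$ are unknown. The semigroup and generator are
$$P_tu(x)=\mathbb E_xu(X_t),\qquad L=V\cdot\nabla+\tfrac12\textstyle\sum_{i,j}A_{ij}\partial_{ij}.$$

We use the data model of Das [1], with pairs of states in place of quadruples.

**Assumption 1.** The SDE has a stationary probability measure $\mu$. Its support is denoted by $S$.

**Assumption 2.** The data are pairs $(x_n,y_n)$, $n\ge1$.

- (a) Given $x_n$ and all earlier pairs, $y_n$ has law $P_\Delta(x_n,\cdot)$.
- (b) Almost surely, $\frac1N\sum_{n\le N}\delta_{x_n}$ converges weakly to $\mu$.

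Independent snapshots and a single ergodic trajectory are both allowed.

Theorem 1 of [1] asserts that a kernel estimator converges uniformly to $V$, almost surely, when $V$ lies in a reproducing kernel Hilbert space (RKHS). Theorem 2 there uses $O(d^2\delta^{-4}\eta^{-2})$ samples to bound the stochastic error by $\delta$ with probability $1-\eta$. That estimator, however, targets a difference quotient, which differs from $V$ when $\Delta$ is fixed.

In fact, no estimator converges in that generality. Take $G=0$ and
$$V(x)=\omega e^{1-|x|^2}(-x_2,x_1),$$
whose components lie in a Gaussian RKHS. Let $\mu$ be uniform on the unit circle. The values $\omega$ and $\omega+2\pi/\Delta$ produce identical data.

This raises two questions: how small can the error be for an arbitrary $G$, and when does it tend to zero? For the second question we use the following condition.

**Assumption 3.** There is a finite measure $\nu$ with support $S$ such that, in the operator norm of $L^2(\nu)$,
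$$\sup_{t\le1}\|P_t\|<\infty,\qquad \lim_{\tau\downarrow0}\|P_{t+\tau}-P_t\|=0\quad\text{for every }t>0. \tag{2}$$

Section 4 verifies it for several classes of degenerate SDEs. Our results are as follows.

1. Under Assumptions 1–3, both $V$ and $A$ are recovered almost surely at every small fixed $\Delta$ (Theorem 1).
2. In the RKHS setting, the sample size $\delta^{-4}\eta^{-2}$ improves to $\delta^{-2-\varepsilon}\log(2/\eta)$, and $\delta$ now bounds the total error (Theorem 2).
3. With no nondegeneracy condition at all, the rate in the abstract is attained and is optimal (Theorems 3 and 4).

At fixed $\Delta$, Gobet, Hoffmann and Reiß [2] found the drift rate $N^{-s/(2s+5)}$ for scalar elliptic diffusions. Nickl [3] and Alberti et al. [4] treat reversible elliptic diffusions with a scalar diffusivity in higher dimensions. Nonparametric results for degenerate noise, such as [5, 6], concern damping Hamiltonian systems observed continuously or with $\Delta\to0$.

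For ordinary differential equations with measurement noise, Schötz [7] and Schötz and Siebel [8] identified an unavoidable error $\Delta^s$. The upper bound in [7] interpolates trajectories in time. Its stochastic counterpart, the difference formulas of Stanton [9] used in [1], reaches at best $\Delta^{s/2}$, because each time derivative of $P_t$ costs two space derivatives. To our knowledge, neither the order $\Delta^s$ for arbitrary noise nor consistency at fixed $\Delta$ for general Hörmander diffusions has been published.

**Outline.** Section 2 describes the estimators, and Section 3 analyzes their convergence. Section 4 gives examples. Section 5 proves the lower bound, and Section 6 discusses the scope of the results.

## 2. The technique

We write $C^k$ for $W^{k,\infty}$. Its norm is the largest sup norm of a derivative of order at most $k$ of any entry. Functions on $\mathbb T^d$ are treated as periodic functions on $\mathbb R^d$. Fix an integer $s\ge3$ and $R\ge1$, and put
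$$\Theta(s,R)=\{(V,G):\ \|V\|_{C^s}\le R,\ \|G\|_{C^s}\le R\}.$$
This set is compact under locally uniform convergence. The hypothesis space $\Theta$ is any closed subset of it that contains the true pair $\theta=(V,G)$. Objects belonging to a candidate $\theta'\in\Theta$ carry a prime. Candidates need not satisfy Assumption 1 or 3.

Constants $C,c>0$ depend on $d,\ell,s,R$ and on the fixed quantities in the statement being proved. They do not depend on $N$. Except in Theorem 2, they do not depend on $\Delta$.

We use the following standard facts, valid for $0<t\le1$:
$$\|P_tu\|_{C^k}\le C\|u\|_{C^k}\qquad(1\le k\le s), \tag{3}$$
$$\mathbb E_xe^{c|X_t-x|^2/t}\le2,\qquad \mathbb E_x|X_t-x-G(x)W_t|^2\le Ct^2, \tag{4}$$
$$P_tu=u+\int_0^tP_\tau Lu\,d\tau,\qquad LP_tu=P_tLu\qquad(u\in C^3). \tag{5}$$
None needs ellipticity. Bound (3) follows from moment bounds for the derivatives of the stochastic flow [10], after mollifying the coefficients. The others follow from Itô calculus.

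The set $S$ is invariant. Indeed, $x\mapsto P_t(x,\mathcal X\setminus S)$ is lower semicontinuous and vanishes $\mu$-almost everywhere, so it vanishes on $S$.

Both estimators fit the exact conditional expectation of one feature map. Let
$$F(x)=(e^{i\xi\cdot x})_{\xi\in\Xi},\qquad \Xi=\{e_j\}_j\cup\{e_j+e_k\}_{j<k},\qquad m_{\theta'}=P'_\Delta F .$$

**Algorithm 1** (conditional least squares, as in [11]).

- **Input.** The pairs $(x_n,y_n)$, $n\le N$.
- **Output.** A minimizer $\hat\theta_N$ over $\Theta$ of $\sum_{n\le N}|F(y_n)-m_{\theta'}(x_n)|^2$.

The second estimator smooths the residuals. Fix a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\mathcal K$ be the finite family of functions
$$K,\qquad \partial_iK,\qquad \partial_{ij}K,\qquad z_k\,\partial_{ij}K(z),$$
and write $\phi_h=h^{-d}\phi(\cdot/h)$. The bandwidth is
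$$h=\max\Big\{\Big(\frac{\log N}{N\Delta}\Big)^{\frac1{2s+d}},\ \Big(\frac{\Delta\log N}{N}\Big)^{\frac1{2s+4+d}}\Big\}. \tag{6}$$
For a set $U$, let $U_\rho$ denote its closed $\rho$-neighborhood.

**Algorithm 2** (smoothed residuals).

- **Input.** The pairs $(x_n,y_n)$, $n\le N$.
- **Parameters.** A compact set $U\subset\mathcal X$ and numbers $\rho,c_0>0$.
- **Output.** An estimate $\hat\theta_N$.
- **Steps.**
  1. Partition $\mathcal X$ into cubes of side $b=2\pi/\lceil2\pi h^{-3}\rceil$. Call the cubes that meet $U_{2\rho}$ *cells*.
  2. Put $M=\lfloor c_0Nb^d/2\rfloor$. For each cell $Q$, let $I_Q$ consist of the first $M$ indices with $x_n\in Q$, or all of them if there are fewer.
  3. On each cell $Q$, set $r_{\theta'}=M^{-1}\sum_{n\in I_Q}(F(y_n)-m_{\theta'}(x_n))$. Set $r_{\theta'}=0$ elsewhere.
  4. Minimize $[r_{\theta'}]:=\max_{\phi\in\mathcal K}\sup_{U_\rho}|\phi_h*r_{\theta'}|$ over $\Theta$.

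To compare a candidate with the truth, define
$$\mathcal E=|V-V'|+|A-A'|,\qquad g=(L-L')F,\qquad w=m_\theta-m_{\theta'},\qquad \Phi=\frac1\Delta\int_0^\Delta P_\tau\,d\tau .$$
The components of $g$ are $\big(i\xi\cdot(V-V')-\frac12\xi^T(A-A')\xi\big)e^{i\xi\cdot x}$. Hence
$$c\,\mathcal E\le|g|\le C\mathcal E,\qquad \|g\|_{C^s}\le C. \tag{7}$$

**Lemma 1.** For $\Delta\le1$, the following hold pointwise:
$$|w/\Delta-\Phi g|\le C\Delta\,\Phi\mathcal E, \tag{8}$$
$$|Lw+g-P_\Delta g|\le C\Delta(\mathcal E+\Phi\mathcal E). \tag{9}$$
Moreover, $|w|\le C\Delta\,\Phi\mathcal E$ and $\|w\|_{C^s}\le C\Delta$.

The proof starts from Duhamel's formula, as in [3, 4]. Applying the generator to final-time data is a standard step in parabolic inverse problems [12].

*Proof.* By (3) and (5), $\|P'_tF-P'_\tau F\|_{C^s}\le C|t-\tau|$ for $t,\tau\le1$. The same holds for $P$, so $\|w\|_{C^s}\le C\Delta$.

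Itô's formula for $(P'_{\Delta-\tau}F)(X_\tau)$ gives
$$w=\int_0^\Delta P_\tau g_\tau\,d\tau,\qquad g_\tau=(L-L')P'_{\Delta-\tau}F .$$
Here $g_\Delta=g$ and $|g_t-g_\tau|\le C|t-\tau|\mathcal E$. This proves (8) and the bound on $|w|$.

For $0<a<\Delta$,
$$P_aw-w=\int_\Delta^{\Delta+a}P_\tau g_{\tau-a}\,d\tau-\int_0^aP_\tau g_\tau\,d\tau+\int_a^\Delta P_\tau(g_{\tau-a}-g_\tau)\,d\tau .$$
Divide by $a$ and let $a\downarrow0$ to get $|Lw-P_\Delta g+g_0|\le C\Delta\Phi\mathcal E$. Since $|g_0-g|\le C\Delta\mathcal E$, we obtain (9). ∎

The lemma applies to any two elements of $\Theta$. By dominated convergence, $m_{\theta'}(x)$ is therefore continuous in $\theta'$. Both algorithms thus have measurable minimizers, and any such choice may be used.

## 3. Convergence analysis

Write $\mathcal E_N=|\hat V_N-V|+|\hat A_N-A|$ for the error of the estimator.

**Theorem 1 (Almost sure convergence).** Suppose Assumptions 1–3 hold. There is $\Delta_0>0$, depending only on the true SDE, on $\nu$ and on a $C^3$ bound for $\Theta$, with the following property. For each fixed $\Delta\le\Delta_0$, Algorithm 1 satisfies, almost surely,
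$$\boxed{\ \lim_{N\to\infty}\ \sup_{U}\mathcal E_N=0\quad\text{for every compact }U\subset S.\ }$$

**Theorem 2 (Sample size for smooth drifts).** In Theorem 1, suppose also that:

- $\nu=\mu$, and $\mu$ has finite moments of all orders;
- the pairs are independent with $x_n\sim\mu$;
- $\Theta$ is bounded in every $C^k$.

Fix $\Delta\le\Delta_0$ and $\varepsilon>0$. There is $C$ such that, for all $\delta,\eta\in(0,1)$,
$$N\ge C\delta^{-2-\varepsilon}\log(2/\eta)\quad\Longrightarrow\quad\mathbb P\big(\|\mathcal E_N\|_{L^2(\mu)}\le\delta\big)\ge1-\eta .$$
The same holds for the sup norm on any fixed ball on which $\mu$ dominates a positive multiple of Lebesgue measure.

A closed ball of a Gaussian RKHS is bounded in every $C^k$ and closed under locally uniform limits. It can therefore serve as the set of candidate drifts.

The next theorem needs neither Assumption 1 nor Assumption 3. Let $\Omega_N$ be the event that every cell contains at least $M$ of the points $x_1,\dots,x_N$.

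**Theorem 3 (Error bound for an arbitrary diffusion term).** Suppose Assumption 2(a) holds and $s>d$. Fix $\alpha\in(0,1)$. There are $C,\Delta_1,N_1$, uniform over $\theta\in\Theta(s,R)$, such that Algorithm 2 has the following properties.

(i) If $N\ge N_1$ and $N^{\alpha-1}\le\Delta\le\Delta_1$, then with probability at least $\mathbb P(\Omega_N)-N^{-2}$,
$$\boxed{\ \sup_U\mathcal E_N\le C\Big[\Big(\frac{\log N}{N\Delta}\Big)^{\frac{s}{2s+d}}+\Big(\frac{\Delta\log N}{N}\Big)^{\frac{s}{2s+4+d}}+\Delta^s\Big].\ } \tag{10}$$

(ii) Suppose $U=\mathcal X=\mathbb T^d$ and the true semigroup is strong Feller. For each sufficiently small fixed $\Delta$, with a threshold depending on $\theta$, and for all large $N$, with the same probability,
$$\|\mathcal E_N\|_\infty\le C\Delta^{-1}\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+4+d}} .$$

If the $x_n$ are independent with laws dominating $c_0\,dx$ on $U_{3\rho}$, then $\mathbb P(\Omega_N)\ge1-N^{-2}$ in both parts.

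The first term in (10) dominates until $N/\log N=\Delta^{-(s+1+d/2)}$. The second dominates from there until $N/\log N=\Delta^{-(2s+3+d)}$. Beyond that point, more data do not reduce the worst-case error.

**A telescoping identity.** By Lemma 1, the data control $g-P_\Delta g$ and $\Phi g$. We recover $g$ from these two quantities through the identity
$$u=\sum_{j=0}^{p-1}P_{j\Delta}(u-P_\Delta u)+P_{p\Delta}\Phi u+P_{p\Delta}(I-\Phi)u, \tag{11}$$
valid for every integer $p\ge1$. The task is to make the last term small. We do so in two ways.

**Approximation 1: norm continuity.**

**Lemma 2.** Let $\|\cdot\|$ be the norm of $L^2(\nu)$ or of $C(\mathbb T^d)$, and suppose (2) holds in that space. For each $t\in(0,\frac12]$ there is $\Delta(t)\in(0,t]$ such that, for $\Delta\le\Delta(t)$,
$$\|u\|\le C\Big(\frac t\Delta\|u-P_\Delta u\|+\|\Phi u\|\Big).$$
The constant $C$ does not depend on $t$.

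*Proof.* Take $p=\lceil t/\Delta\rceil\le2t/\Delta$. By (2), the operator
$$P_{p\Delta}(I-\Phi)=P_{p\Delta-t}\,\frac1\Delta\int_0^\Delta(P_t-P_{t+\tau})\,d\tau$$
has norm at most $\frac12$ for small $\Delta$. Insert this in (11). ∎

Under Assumption 3, Lemma 2 and (7)–(9) give, in $L^2(\nu)$,
$$\|\mathcal E\|\le C\Big(\frac t\Delta\|Lw\|+\frac1\Delta\|w\|+(t+\Delta)\|\mathcal E\|\Big).$$
Only the case $s=3$ of those bounds is used here. Choose $t$ with $2Ct\le\frac12$, and put $\Delta_0=\Delta(t)$. For $\Delta\le\Delta_0$ and every candidate $\theta'$,
$$\|\mathcal E\|_{L^2(\nu)}\le\frac C\Delta\big(\|Lw\|_{L^2(\nu)}+\|w\|_{L^2(\nu)}\big). \tag{12}$$

**Proof of Theorem 1.** Let $\pi_N$ be the empirical measure of the pairs, and let $\pi(dx,dy)=\mu(dx)P_\Delta(x,dy)$. For bounded Lipschitz $\psi$, the variables
$$\psi(x_n,y_n)-\int\psi(x_n,y)P_\Delta(x_n,dy)$$
are bounded martingale differences, so their averages tend to zero almost surely. The integral is a bounded continuous function of $x_n$. Using Assumption 2(b) and a countable convergence-determining family of $\psi$, we get $\pi_N\to\pi$ weakly, almost surely.

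The functions
$$\zeta_{\theta'}(x,y)=|F(y)-m_{\theta'}(x)|^2-|F(y)-m_\theta(x)|^2$$
are uniformly bounded and uniformly Lipschitz. Weak convergence therefore gives $\sup_{\theta'}|(\pi_N-\pi)\zeta_{\theta'}|\to0$. Also,
$$\pi\zeta_{\theta'}=\|m_\theta-m_{\theta'}\|^2_{L^2(\mu)},\qquad \pi_N\zeta_{\hat\theta_N}\le0 .$$

It follows that every limit point $\theta'$ of $(\hat\theta_N)$ has $w=0$ $\mu$-almost everywhere, and hence on $S$. By invariance, $P_tw=0$ on $S$, so $Lw=0$ on $S$. Now (12) and continuity give $\mathcal E=0$ on $S$. Since $\Theta$ is compact, the theorem follows. ∎

**Proof of Theorem 2.** Fix an integer $k\ge2$ and let $\gamma\in(0,1)$. By the moment assumption, some ball $B$ of radius $C\gamma^{-1/k}$ has $\mu(B^c)\le\gamma$. The functions $m_{\theta'}$ are bounded in $C^k$. By the Kolmogorov–Tikhomirov entropy bound [13], they contain a $\gamma$-net for the sup norm on $B$ with at most $\exp(C\gamma^{-2d/k})$ elements.

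Since $|\zeta_{\theta'}|\le C|w|$, we have $\pi\zeta_{\theta'}^2\le C\pi\zeta_{\theta'}$. By Bernstein's inequality, the following two statements hold outside an event of probability $2\exp(C\gamma^{-2d/k}-cN\gamma)$:

- every element of the net satisfies $\pi_N\zeta_{\theta'}\ge\frac12\pi\zeta_{\theta'}-\gamma$;
- at most $2\gamma N$ of the $x_n$ lie outside $B$.

Replacing $\hat\theta_N$ by a nearest element of the net changes $\zeta$ by at most $C\gamma+C1_{B^c}(x)$. Hence, once $N\ge C\gamma^{-1-2d/k}\log(2/\eta)$, the candidate $\hat\theta_N$ satisfies
$$\|w\|^2_{L^2(\mu)}\le C\gamma$$
with probability at least $1-\eta$.

To bound $Lw$, choose $a_0,\dots,a_{k-1}$ such that $\sum_ja_jf(j)=f'(0)$ for all polynomials $f$ of degree less than $k$. Taylor expansion of $t\mapsto P_tw$ gives, uniformly on $\mathcal X$,
$$Lw=\tau^{-1}\sum_ja_jP_{j\tau}w+O(\tau^{k-1}).$$
Each $P_t$ is a contraction on $L^2(\mu)$. Taking $\tau=\gamma^{1/(2k)}$ and using (12), we obtain
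$$\|\mathcal E_N\|_{L^2(\mu)}\le C\gamma^{(1-1/k)/2}.$$

On a ball where $\mu\ge c\,dx$, the Gagliardo–Nirenberg inequality and $\|g\|_{C^k}\le C$ give $\sup|g|\le C\|g\|_{L^2(\mu)}^{2k/(2k+d)}$. Both claims follow by taking $k$ large in terms of $\varepsilon$. ∎

**Approximation 2: freezing the noise.** For a general $G$, the last operator in (11) need not be small in norm. However, $X_t$ lies within $O(t)$ of a Gaussian variable whose law varies regularly with $t$, whatever the rank of $G$. This is the source of the order $\Delta^s$.

To localize the argument, put
$$\varpi(x)=e^{-\kappa\operatorname{dist}(x,U)},\qquad \|u\|_*=\sup_{\mathcal X}\varpi|u|,\qquad 0<\kappa\le\Delta^{-1/4}.$$
We have $\varpi(x)\le e^{\kappa|x-y|}\varpi(y)$. By (4), $P_t$ is bounded in this norm, uniformly for $t\le\Delta^{1/2}\le1$.

Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give
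$$|\nabla u(x)|\le C\Big(\tau^{-1}\sup_{B(x,\tau)}|u|+\tau^{s-1}\|u\|_{C^s}\Big).$$
Consequently, for $0<\tau\le1/\kappa$,
$$\|\nabla u\|_*\le C\big(\tau^{-1}\|u\|_*+\tau^{s-1}\|u\|_{C^s}\big). \tag{13}$$

**Lemma 3.** For all sufficiently small $\Delta$, uniformly in $\theta$ and $\kappa$,
$$\|u\|_*\le C\big(\|u-P_\Delta u\|_*+\|\Phi u\|_*+\Delta^s\|u\|_{C^s}\big).$$

*Proof.* Let $T_tu(x)=\mathbb E\,u(x+G(x)W_t)$ and $t\le\Delta^{1/2}$. By the mean value theorem, $\varpi(x)|P_tu-T_tu|(x)$ is at most
$$\|\nabla u\|_*\;\mathbb E_x\Big[e^{\kappa|X_t-x|+\kappa|G(x)W_t|}\,|X_t-x-G(x)W_t|\Big].$$
Since $\kappa^2t\le1$, the Cauchy–Schwarz inequality and (4) give
$$\|P_tu-T_tu\|_*\le Ct\|\nabla u\|_* .$$
Differentiating the Gaussian density on $\mathbb R^\ell$ gives
$$\partial_tT_tu(x)=\frac1{2t}\mathbb E\Big[\Big(\frac{|W_t|^2}t-\ell\Big)u(x+G(x)W_t)\Big],$$
so $\|\partial_tT_tu\|_*\le Ct^{-1}\|u\|_*$. When $(p+1)\Delta\le\Delta^{1/2}$, these two bounds yield
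$$\|P_{p\Delta}(I-\Phi)u\|_*\le\frac Cp\|u\|_*+Cp\Delta\|\nabla u\|_* .$$

Fix $p\ge4C$. Apply (13) with $\tau$ equal to a sufficiently large fixed multiple of $\Delta$, which is allowed for small $\Delta$. The right side is then at most $\frac12\|u\|_*+C\Delta^s\|u\|_{C^s}$. Insert this in (11). ∎

**Separating the noise.** We now prove Theorem 3. In the stated range of $\Delta$, we have $h\to0$ uniformly and $h\ge N^{-1/(2s+d)}$. Since $s\ge d+1$ and $b\asymp h^3$,
$$M\asymp Nb^d\ge cN^{2/(2s+d)}.$$
There are at most $Cb^{-d}\le N$ cells, and they lie in $U_{3\rho}$ for large $N$. The assertion about $\mathbb P(\Omega_N)$ thus follows from Chernoff's bound.

By (6),
$$\sigma_N:=\Big(\frac{\Delta\log N}{Nh^d}\Big)^{1/2}\le h^s\min(\Delta,h^2). \tag{14}$$

Let $\epsilon_n=F(y_n)-m_\theta(x_n)$. Given $x_n$ and the earlier pairs, each real component of $\epsilon_n$ is centered. By (4), it is sub-Gaussian with variance proxy $C\Delta$. For $\phi\in\mathcal K$,
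$$\phi_h*r_\theta(x)=\sum_n\omega_n\epsilon_n,\qquad \omega_n=\frac1M\sum_Q1_{\{n\in I_Q\}}\int_Q\phi_h(x-z)\,dz .$$
The weight $\omega_n$ depends only on $x_1,\dots,x_n$. By Cauchy–Schwarz,
$$\sum_n\omega_n^2\le\frac{b^d}M\int\phi_h^2\le\frac C{Nh^d}.$$

Apply the sub-Gaussian Azuma inequality on an $N^{-2}$-net of $U_\rho$, which has at most $CN^{2d}$ points. The function $\phi_h*r_\theta$ is $C/h$-Lipschitz, and $h^{-1}N^{-2}\le N^{-1}\le\sigma_N$. Hence $[r_\theta]\le C\sigma_N$ with probability at least $1-N^{-2}$.

From now on, we work on the intersection of this event with $\Omega_N$. Take $\theta'=\hat\theta_N$ and $\kappa=(h+\Delta)^{-1/4}$. Then $\kappa h\le1$, so convolution with $\phi_h$ is bounded for $\|\cdot\|_*$.

By minimality, $[r_{\theta'}-r_\theta]\le C\sigma_N$. On each cell, $r_{\theta'}-r_\theta$ is an average of values of $w$ in that cell. Therefore
$$J:=\max_{\phi\in\mathcal K}\sup_{U_\rho}\varpi|\phi_h*w|\le C\sigma_N+Cb\|\nabla w\|_* .$$
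Lemma 1 gives $\|w\|_*\le C\Delta\|\mathcal E\|_*$ and $\|w\|_{C^s}\le C\Delta$. Using (13) with $\tau=h$, then $b\le h^3$ and (14), we get
$$J\le Ch^s\min(\Delta,h^2)+Ch^2\Delta\|\mathcal E\|_* . \tag{15}$$

**Approximation 3: moving derivatives onto the kernel.** Without ellipticity, $w$ need not be smoother than the coefficients. We therefore estimate $Lw$ in weak form. The formal adjoint of $L$, with repeated indices summed, is
$$L^*=\tfrac12A_{ij}\partial_{ij}+(\partial_jA_{ij}-V_i)\partial_i+\big(\tfrac12\partial_{ij}A_{ij}-\operatorname{div}V\big).$$
Apply it to $y\mapsto K_h(x-y)$. Expand $A$ to first order at $x$, and freeze the first-order coefficients at $x$. This gives
$$L^*_yK_h(x-y)=\sum_{\phi\in\mathcal K}c_\phi(x)\phi_h(x-y)+O(h^{-d})1_{\{|x-y|\le h\}},\qquad |c_\phi|\le Ch^{-2}.$$
Integrating against $w$ and using (15),
$$\sup_{U_\rho}\varpi|K_h*Lw|\le Ch^{-2}J+C\|w\|_*\le C\big(h^s+\Delta\|\mathcal E\|_*\big). \tag{16}$$

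By (3) and (7), the functions $g-P_\Delta g$ and $\Phi g$ are bounded in $C^s$. Each thus differs from its convolution with $K_h$ by at most $Ch^s$. On $U_\rho$, we convolve (9) and (8) with $K_h$ and apply (16) and (15), respectively. Outside $U_\rho$, we use $\varpi\le e^{-\kappa\rho}\le C(h+\Delta)^s$. The result is
$$\begin{aligned}\|g-P_\Delta g\|_*&\le C\big(\beta+\Delta\|\mathcal E\|_*\big),\\ \|\Phi g\|_*&\le C\big(\beta+(h^2+\Delta)\|\mathcal E\|_*\big),\end{aligned} \tag{17}$$
with $\beta=h^s+\Delta^s$. If $U=\mathbb T^d$, there is no exterior region and we may take $\beta=h^s$.

Lemma 3, (7) and (17) now give
$$\|\mathcal E\|_*\le C(h^s+\Delta^s)+C(h^2+\Delta)\|\mathcal E\|_* .$$
The last term is absorbed when $\Delta_1$ is small and $N_1$ is large. Since $\varpi=1$ on $U$, this proves (i).

For (ii), we have $\varpi\equiv1$, and (2) holds in $C(\mathbb T^d)$ by the proof of Proposition 1(b) below. Lemma 2 and (17) give
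$$\|\mathcal E\|_\infty\le Ch^s/\Delta+C(t+h^2+\Delta)\|\mathcal E\|_\infty .$$
Choose $t$ small, then $\Delta\le\Delta(t)$, and then $N$ large. The last term is absorbed, and the second entry in (6) is the maximum. This completes the proof of Theorem 3. ∎

## 4. Examples

Regard the columns $G_j$ of $G$ as vector fields, and write $L=G_0+\frac12\sum_{j\ge1}G_j^2$. A *parabolic bracket* is one of $G_1,\dots,G_\ell$, or a field obtained from one of them by repeated Lie brackets with $G_0,\dots,G_\ell$.

**Proposition 1.** Under Assumption 1, each of the following implies Assumption 3. In (a)–(c), one may take $\nu=\mu$.

- (a) **Hörmander's condition.** All derivatives of $V$ and $G$ are bounded, and finitely many parabolic brackets $Y_i$ satisfy $\sum_i(Y_i(x)\cdot\xi)^2\ge c|\xi|^2$ for all $x\in S$ and $\xi\in\mathbb R^d$.
- (b) **Strong Feller property.** The set $S$ is compact, and $P_t$ is strong Feller on $S$ for every $t>0$.
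- (c) **Reversibility.** The measure $\mu$ is reversible.
- (d) **Drift in the range of the noise.** The set $S$ is the closure of its interior, and $G_0=\sum_{j\ge1}a_jG_j$ with bounded functions $a_j$.

*Proof.* For (a) and (b), it suffices to show that
$$\chi(\tau):=\sup_{x\in S}\|P_{t+\tau}(x,\cdot)-P_t(x,\cdot)\|_{TV}\to0 .$$
Indeed, Cauchy–Schwarz gives $|P_{t+\tau}u-P_tu|^2\le\chi(\tau)(P_{t+\tau}+P_t)|u|^2$ on $S$. Integrating against $\mu$ yields (2).

(a) Under the stated bracket bound, the estimates of Kusuoka and Stroock [14] show that every derivative of $P_tu$ is bounded on $S$ by a multiple of $\|u\|_\infty$. Thus $\sup_S|LP_tu|\le C_t\|u\|_\infty$ for $u\in C_b^\infty$. By (5) and the invariance of $S$, we get $\chi(\tau)\le C_t\tau$.

(b) A product of two strong Feller kernels is continuous in total variation [15, Chapter 1, §5]. By Arzelà–Ascoli, $P_t=P_{t/2}P_{t/2}$ is therefore compact on $C(S)$. Since $P_\tau\to I$ strongly, $(P_\tau-I)P_t\to0$ in norm. This argument applies to any compact invariant set, including $\mathbb T^d$.

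(c) The spectral theorem gives $\|P_{t+\tau}-P_t\|\le\sup_{z\ge0}e^{-tz}(1-e^{-\tau z})\le\tau/t$.

(d) Let $\lambda=e^{-\sqrt{1+|x|^2}}dx$ on $\mathbb R^d$, or $\lambda=dx$ on $\mathbb T^d$. For complex $u\in C^3$, integration by parts in $L^2(\lambda)$ gives
$$\langle Lu,u\rangle=-\tfrac12\sum_{j\ge1}\|G_ju\|^2+\sum_{j\ge1}\langle\tilde a_jG_ju,u\rangle,$$
with bounded $\tilde a_j$. Hence
$$\operatorname{Re}\langle Lu,u\rangle+|\operatorname{Im}\langle Lu,u\rangle|\le C\|u\|^2 .$$
The space $C^3$ is dense and invariant under $P_t$. By (5) and Gronwall's inequality, $P_t$ extends to a strongly continuous semigroup on $L^2(\lambda)$, with $C^3$ as a core. Its generator is sectorial by the last display. The semigroup is therefore analytic [16, Theorem IX.1.24] and satisfies (2).

Finally, $1_SP_tu=1_SP_t(1_Su)$ by invariance. So (2) also holds for $\nu=1_S\lambda$, whose support is $S$. ∎

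Four examples illustrate the results.

1. **A hypoelliptic shear.** On $\mathbb T^2$, let $dX_1=(2+\sin X_2)\,dt$ and $dX_2=dW$. The brackets include, up to sign, $\partial_2$, $\cos x_2\,\partial_1$ and $\sin x_2\,\partial_1$. Thus (a) holds. The estimator does not need to know which coordinate carries the noise.

2. **Noise proportional to the drift.** The experiments in [1] use $G=\sigma\operatorname{diag}(V)$. Here $G_0=\sum_j(\sigma^{-1}-\frac\sigma2\partial_jV_j)G_j$. So (d) applies when $V\in C^3$ and $S$ is the closure of its interior, although Hörmander's condition fails at every zero of $V$.

3. **A threshold on $\Delta$ is necessary.** On $\mathbb T^d$ with $A=I$, the drifts $0$ and $(2\pi/\Delta)e_1$ have the same $P_\Delta$. Both are admissible once $\Delta\ge2\pi/R$.

4. **Difference formulas lose half the order.** Take $A=I$ and $V=q^{-s}\sin(qx_1)e_2$, and put $z=q^2\Delta/2$. Then
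$$\Delta^{-1}\,\mathbb E_x(X_{j\Delta}-x)=V(x)\,\frac{1-e^{-jz}}z .$$
Any fixed linear combination of these multipliers is less than $\frac12$ for large $z$. Choosing $q\asymp\Delta^{-1/2}$ accordingly gives a bias of at least $c\Delta^{s/2}$.

## 5. Optimality

None of the three terms in (10) can be improved, even with the longer snapshots used in [1].

**Theorem 4 (Lower bound).** Let $\mathcal X=\mathbb T^d$ with $d\ge2$, and fix $k\ge1$ and $\alpha\in(0,1)$. Let $\Theta_0$ consist of the elements of $\Theta(s,R)$ for which the uniform law is stationary. Suppose we observe $N$ independent snapshots $(X_0,X_\Delta,\dots,X_{k\Delta})$ with $X_0$ uniform. For large $N$ and $N^{\alpha-1}\le\Delta\le1$, with $h$ as in (6),
$$\inf_{\hat V}\ \sup_{\theta\in\Theta_0}\ \mathbb P_\theta\big(\|\hat V-V\|_\infty\ge c(h^s+\Delta^s)\big)\ge\tfrac12 .$$

*Proof.* It suffices to treat the two terms separately. All models below have constant $G$ and divergence-free $V$, so the uniform law is stationary.

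**The term $\Delta^s$.** We use an aliasing construction; compare [8] for ordinary differential equations. Put $q=\lceil2\pi/\Delta\rceil$, $a=2\pi/(q\Delta)\le1$ and $G=\operatorname{diag}(0,1,\dots,1)$. Consider
$$V=ae_1,\qquad V'=ae_1+q^{-s}\sin(qx_1)e_2 .$$
Since $\int_0^\Delta\sin(q(x_1+at))\,dt=0$, the two models have the same $P_\Delta$. Their drifts differ by $q^{-s}\ge c\Delta^s$. Under one of them, any estimator errs by at least $q^{-s}/2$ with probability at least $\frac12$.

**An information bound.** Now let $G=I$, padded with zero columns. Let the drift $v$ be smooth and divergence-free, with mean zero and $|v|\le1$. Its Girsanov density relative to zero drift is $Z_\Delta=1+I_1+I_2$, where
$$I_1=\int_0^\Delta v(x+W_t)\cdot dW_t,\qquad I_2=\int_0^\Delta(Z_t-1)\,v(x+W_t)\cdot dW_t .$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By the chain rule, one snapshot therefore contributes at most
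$$C\int\Big(\mathbb E\big|\mathbb E[I_1\mid W_\Delta]\big|^2+\mathbb EI_2^2\Big)dx. \tag{18}$$

The variable $Z_t^2$ is at most $e$ times the Girsanov density of the drift $2v$, which also preserves the uniform law. The Itô isometry thus gives $\int\mathbb E(Z_t-1)^2dx\le Ct\|v\|_2^2$. Applying it again,
$$\int\mathbb EI_2^2\,dx\le C\Delta^2\|v\|_\infty^2\|v\|_2^2. \tag{19}$$

Write $v=\sum_{\xi\ne0}\hat v_\xi e^{i\xi\cdot x}$. Since $\xi\cdot\hat v_\xi=0$, the processes $\hat v_\xi\cdot W$ and $\xi\cdot W$ are independent. Condition first on $W_\Delta$ and the whole path of $\xi\cdot W$, and then on $W_\Delta$ alone. This gives
$$\mathbb E[I_1\mid W_\Delta]=\sum_{\xi\neq 0} e^{i\xi\cdot x}\,\frac{\hat v_\xi\cdot W_\Delta}{\Delta}\int_0^\Delta\exp\Big(\frac{it\,\xi\cdot W_\Delta}\Delta-\frac{|\xi|^2t(\Delta-t)}{2\Delta}\Big)dt .$$
The time integral has modulus at most $\min(\Delta,8|\xi|^{-2})$. By Parseval's identity,
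$$\int\mathbb E\big|\mathbb E[I_1\mid W_\Delta]\big|^2dx\le C\sum_{\xi\ne0}|\hat v_\xi|^2\min\Big(\Delta,\frac1{\Delta|\xi|^4}\Big). \tag{20}$$

**The term $h^s$.** Let $\psi$ be the componentwise Laplacian of a nonzero smooth divergence-free field supported in the unit ball. Then $\psi$ is nonzero and divergence-free. Choose $H\ge ch^{-d}$ disjoint balls $B(z_j,h)$, and set
$$v_j(x)=\gamma h^s\psi\big((x-z_j)/h\big).$$
For small fixed $\gamma$, these drifts are admissible. They are pairwise $c\gamma h^s$ apart in the sup norm. Because $\psi$ is a Laplacian, each satisfies
$$\|v_j\|_2^2\le C\gamma^2h^{2s+d},\qquad \sum_{\xi\neq 0}|\xi|^{-4}|\hat v_{j,\xi}|^2\le C\gamma^2h^{2s+4+d}.$$

The bound (19) is at most $C\gamma^4\Delta^2h^{4s+d}$. Since $s\ge2$, it is dominated by both entries of the minimum below. By (18)–(20) and (6), the divergence of the whole sample from the zero-drift model is at most
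$$C\gamma^2N\min\big(\Delta h^{2s+d},\ \Delta^{-1}h^{2s+4+d}\big)\le C\gamma^2\log N .$$
In the stated range of $\Delta$, we have $\log H\ge c\log N$. For small $\gamma$, Fano's inequality [17] completes the proof. ∎

The first construction also shows that Assumption 3 cannot be deleted from Theorem 1. The single SDE with $V=e_1$ and $G=\operatorname{diag}(0,1,\dots,1)$ has an alias at every $\Delta=2\pi/q$, $q\in\mathbb N$. The second construction uses only strong Feller models, so the exponent in Theorem 3(ii) cannot be raised uniformly over such models.

## 6. Conclusions

For $d\ge2$ and integers $s>d$, Theorems 3 and 4 determine the minimax uniform error on the torus over all SDEs with $C^s$ coefficients. Arbitrary unknown noise leaves the same irreducible error $\Delta^s$ as a deterministic flow. Norm continuity of the semigroup removes that error at every small fixed sampling interval.

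**Hypotheses.** We require bounded coefficients with at least three derivatives, whereas [1] asks only that $G$ be continuous. If $S$ is compact, boundedness is no restriction in Theorem 1, since the coefficients can be cut off outside a neighborhood of $S$. Assumption 3 is sufficient, and we do not claim that it is necessary for each individual SDE.

**Computation.** Both algorithms minimize a nonconvex criterion that involves the semigroup of the candidate. Our bounds concern statistical accuracy only. We have not tracked the dependence of the constants on $d$.

## References

1. S. Das. A probabilistic approach to drift estimation from stochastic data. arXiv:2404.10698.
2. E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32 (2004), 2223–2253.
3. R. Nickl. Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008.
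4. G. S. Alberti, D. Barnes, A. Jambhale and R. Nickl. On low frequency inference for diffusions without the hot spots conjecture. arXiv:2410.19393.
5. P. Cattiaux, J. R. León and C. Prieur. Estimation for stochastic damping Hamiltonian systems under partial observation II. Drift term. *ALEA* 11 (2014).
6. N. Dexheimer and C. Strauch. Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190.
7. C. Schötz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.
8. C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
9. R. Stanton. A nonparametric model of term structure dynamics and the market price of interest rate risk. *J. Finance* 52 (1997), 1973–2002.
10. H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.
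11. L. A. Klimko and P. I. Nelson. On conditional least squares estimation for stochastic processes. *Ann. Statist.* 6 (1978), 629–642.
12. V. Isakov. Inverse parabolic problems with the final overdetermination. *Comm. Pure Appl. Math.* 44 (1991), 185–209.
13. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*, Theorem 2.7.1. Springer, 1996.
14. S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 32 (1985), 1–76.
15. D. Revuz. *Markov Chains.* 2nd ed., North-Holland, 1984.
16. T. Kato. *Perturbation Theory for Linear Operators.* 2nd ed., Springer, 1976.
17. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
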